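# Integral and fractional sequential covers: equivalence of entropies and separation of covering numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential covering numbers govern regret in online learning, but they lack the packing–covering duality of their classical counterparts. Fractional covers were introduced as a substitute. Classically, every fractional cover can be replaced by an ordinary cover of no greater size at twice the radius. Block, Dagan and Rakhlin asked whether such a result holds sequentially. We show that it holds for entropies and fails for covering numbers. First, for every class and every tree, the ordinary entropy at radius $2\delta$ is at most a universal constant times the fractional entropy at radius $\delta$. Second, for all constants $K$ and $A$, there are a binary class and a tree whose covering number at radius $K\delta$ exceeds $A$ times the fractional covering number at radius $\delta$. Third, sequential entropy determines, up to universal constants, the minimax risk of tracking a bounded signal in Gaussian noise on any given tree. The upper bound comes from a deterministic rounding procedure that scores each complete trajectory as one observation of a noisy channel.

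## 1 Introduction

In online learning, the next input may depend on earlier outcomes. The fixed sample of statistical learning is therefore replaced by a binary tree of inputs. A cover must approximate every function along every path, without seeing the future of that path. The resulting covering number $N(\delta)$ controls uniform martingale laws [2] and the regret of online regression [3].

Small covers are hard to construct in this setting. Classically, one takes a maximal separated set. On a tree, that set depends on the entire path, which is not known in time. Alon et al. [4] and Block, Dagan and Rakhlin [5] therefore used *fractional* covers. These are distributions that give mass at least $1/N'(\delta)$ to the neighbourhood of every trajectory.

When the inputs do not depend on the path,
$$N(2\delta)\le N'(\delta)\le N(\delta). \tag{1}$$
Section 3 of [5] proves this and leaves the sequential counterpart of the first inequality open. Independent sampling from a fractional cover loses a factor proportional to the depth of the tree.

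Our rounding argument has a parallel in the analysis of degradation trajectories by Le and Nguyen [1]. They integrate the squared error over time before applying any probability bound, so that a whole trajectory counts as one observation. They also measure the information in a trajectory observed in Wiener noise by its integrated squared drift. Both quantities are unchanged when time is sampled more finely. We use a similar invariance to remove the depth from the rounding problem.

We consider three questions:

1. *Entropy:* Are $\log N$ and $\log N'$ comparable on every tree?
2. *Cardinality:* Does (1) survive if arbitrary constants are allowed in the radius and the size?
3. *Prediction:* Does sequential entropy give a matching lower bound on prediction risk for every class?

The corresponding contributions are:

1. A bound $\log N(2\delta)\le C\log N'(\delta)$ with $C$ universal. At radius $K\delta$, the size bound is $(4N')^{1+O(1/K)}$ up to a factor logarithmic in $N'$ (Theorem 1).
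2. A counterexample to $N(K\delta)\le AN'(\delta)$ for every $K$ and $A$ (Theorem 2).
3. A two-sided entropy formula for the minimax tracking risk (Theorem 3).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 contains the results and proofs, and Section 5 evaluates the bounds. Sections 6 and 7 discuss consequences and conclude.

## 2 Related Work

### 2.1 Sequential Covering Numbers

Ben-David, Pál and Shalev-Shwartz [7] covered Littlestone classes by online experts. Rakhlin, Sridharan and Tewari [2] developed the real-valued theory. Their bounds grow with the depth. More recently, Shao and Tao [6] gave Haussler-type covering theorems in terms of the Littlestone and sequential fat-shattering dimensions.

A dimension bound controls the worst tree, and on a particular tree both $N$ and $N'$ can be far smaller. Our results compare the two numbers directly and assume no finite dimension.

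### 2.2 Fractional Covers

Fractional covers were introduced for binary classes in [4] and extended to real-valued classes in [5]. Both papers bound them independently of the depth and use them for chaining. To our knowledge, neither a depth-free comparison on each tree nor a separation from (1) has appeared before.

### 2.3 Filtering and Derandomization

Several known tools enter the proofs. Our weight update is a discrete form of Eldan's stochastic localization [8, 9]. The connection between likelihood and causal squared error goes back to Duncan [10]. We choose signs by the method of conditional expectations [11, 12], and we shrink radii by Maurey's averaging argument [13]. The counterexample uses Erdős's theorem on boxes in dense sets [14]. Theorem 3 is a sequential counterpart of the entropy characterizations of Yang and Barron [15], and its upper bound is a standard exponential-weights argument [16].

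## 3 Problem Formulation

### 3.1 Trees and Trajectories

A *path* is a vector $\epsilon\in\{\pm1\}^n$. A *tree* of depth $n$ is a sequence $v=(v_1,\dots,v_n)$ in which $v_t(\epsilon)$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Its trajectory along $\epsilon$ is $v(\epsilon)=(v_t(\epsilon))_{t\le n}$. Real trajectories are compared in the time-averaged norm
$$\|y\|_n^2=\frac1n\sum_{t=1}^n y_t^2 .$$

Fix a nonempty class $\mathcal F\subseteq\mathbb R^{\mathcal Z}$ and a $\mathcal Z$-valued tree $z$. We write $f(z(\epsilon))$ for $(f(z_t(\epsilon)))_{t\le n}$. All logarithms are natural.

### 3.2 Complexity Measures

**Definition 1 (Sequential Cover [2]).** $N(\delta)$ is the smallest size of a set $\mathcal V$ of real-valued trees such that, for every $f\in\mathcal F$ and every $\epsilon$, some $v\in\mathcal V$ satisfies $\|v(\epsilon)-f(z(\epsilon))\|_n\le\delta$.

**Definition 2 (Fractional Cover [4, 5]).** Let $\nu$ be a Borel probability measure on real-valued trees. A pair $(\epsilon,y)$ with $y\in\mathbb R^n$ is *$(\delta,q)$-heavy* if
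$$\nu\{v:\|v(\epsilon)-y\|_n\le\delta\}\ge q .$$
The measure $\nu$ is a *$(\delta,q)$-fractional cover* if every pair $(\epsilon,f(z(\epsilon)))$ is $(\delta,q)$-heavy. $N'(\delta)$ is the infimum of $1/q$ over such covers.

The uniform measure on a cover shows that $N'(\delta)\le N(\delta)$.

**Remark 1 (Bounded Support).** For every $0<q<1/N'(\delta)$ there is a $(\delta,q)$-fractional cover with bounded support. Start from a cover with some level $q'>q$. Then clip its trees at a height so large that the altered trees have mass at most $q'-q$.

## 4 Main Theoretical Results

### 4.1 Rounding a Fractional Cover

We construct a small family of *trackers*. Each one filters an artificial noise sequence, using $\nu$ as its prior. The noise is chosen online so that every heavy trajectory is followed by some tracker.

**Proposition 1 (Online Rounding).** *Let $\nu$ have bounded support, and let $\delta>0$, $q\in(0,1]$ and $\lambda\ge1$. There is a set of at most*
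$$2\log(4/q)\,(4/q)^{(1+1/\lambda)^2}$$
*trees such that, for every $(\delta,q)$-heavy pair $(\epsilon,y)$, some tree $g$ in the set satisfies $\|g(\epsilon)-y\|_n\le9\lambda\delta$.*

*Proof.* Set
$$H=\log(4/q),\qquad D=2H/\lambda^2,\qquad \Lambda=e^{(1+1/\lambda)^2H},\qquad J=\lfloor2H\Lambda\rfloor .$$
We construct $J$ trees. Let $B$ bound the absolute values of all trees in the support of $\nu$. The letters $u$ and $v$ denote trees in that support.

*Step 1 (Subdividing time).* Split each time step into $M$ substeps. Substep $s\in\{1,\dots,nM\}$ belongs to time $t(s)=\lceil s/M\rceil$. Along a path $\epsilon$, put
$$a=\sqrt{\frac{D}{4\delta^2nM}},\qquad \hat v_s=a\,v_{t(s)}(\epsilon),\qquad |w|_s^2=\sum_{i\le s}w_i^2 .$$
Integrated squared distances do not depend on $M$:
$$|\hat u-\hat v|_{nM}^2=\frac{D}{4\delta^2}\,\|u(\epsilon)-v(\epsilon)\|_n^2. \tag{2}$$

Let $\beta=2(1+\lambda)aB$. Since $\beta$ is proportional to $M^{-1/2}$, we can fix $M$ so that $\beta\le\frac12$ and $nM\beta^3\le\frac12\log2$.

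For signs $\xi_1,\xi_2,\ldots\in\{\pm1\}$, define
$$\mathcal E_s(w)=\prod_{i\le s}(1+\xi_iw_i),\qquad G_s(w)=\sum_{i\le s}\xi_iw_i-\tfrac12|w|_s^2 .$$
The second expression has the form of the log-likelihood ratio of a drift $w$ in Wiener noise. For $|x|\le\frac12$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Hence, whenever all $|w_i|\le\beta$,
$$|\log\mathcal E_s(w)-G_s(w)|\le\tfrac12\log2. \tag{3}$$

*Step 2 (One tracker).* Given its signs, a tracker predicts recursively by
$$p_s=\int\hat v_s\,\mathcal E_{s-1}(\hat v-p)\,d\nu(v).$$
We claim that the weights $\mathcal E_s(\hat v-p)$ are positive and satisfy
$$\int\mathcal E_s(\hat v-p)\,d\nu(v)=1. \tag{4}$$
This holds at $s=0$. If it holds at $s-1$, then $p_s$ is a weighted average, so $|p_s|\le aB$ and the new factors are positive. The integral at $s$ equals $1+\xi_s(p_s-p_s)=1$, which proves the claim. Note that $p_s$ does not depend on $\xi_s$.

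*Step 3 (One score per trajectory).* Fix $u$ and write $w=\hat u-p$. Define
$$L_s=\mathcal E_s(w),\qquad R_s=\int\mathcal E_s\bigl(w+\lambda(\hat u-\hat v)\bigr)\,d\nu(v),\qquad V_s=\mathcal E_s(w/2),$$
$$Z_s(u)=L_s-\tfrac14R_s-\tfrac14V_s .$$
Every argument of $\mathcal E_s$ here has entries of absolute value at most $\beta$, so (3) applies.

Call $u$ *alive at $s$* if $\nu\{v:|\hat u-\hat v|_s^2\le D\}\ge q$. This property does not involve the signs, and a tree alive at $s$ is alive at $s-1$. We claim that, for every choice of signs,
$$u\text{ alive at }s\ \text{ and }\ Z_s(u)>0\quad\Longrightarrow\quad L_s<\Lambda\ \text{ and }\ |w|_s^2\le28H. \tag{5}$$

Put $h=\hat u-\hat v$, so that $w-h=\hat v-p$. Expanding the squares gives
$$\frac{\lambda}{1+\lambda}G_s(w-h)+\frac1{1+\lambda}G_s(w+\lambda h)=G_s(w)-\frac\lambda2|h|_s^2 .$$
By (3), every $v$ with $|h|_s^2\le D$ therefore satisfies
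$$\mathcal E_s(w-h)^{\lambda/(1+\lambda)}\,\mathcal E_s(w+\lambda h)^{1/(1+\lambda)}\ge\tfrac12L_se^{-\lambda D/2}.$$
These $v$ have mass at least $q$. Integrating, and using Hölder's inequality and (4), gives
$$R_s^{1/(1+\lambda)}\ge\tfrac q2L_se^{-\lambda D/2}.$$
If $Z_s(u)>0$, then $R_s<4L_s$. Since $4\le2^{1+\lambda}$, it follows that
$$L_s^\lambda<(4/q)^{1+\lambda}e^{\lambda(1+\lambda)D/2}=\Lambda^\lambda .$$
This is the first conclusion of (5).

Next, $G_s(w/2)=\frac12G_s(w)+\frac18|w|_s^2$. By (3),
$$\log V_s\ge\tfrac12\log L_s+\tfrac18|w|_s^2-\log2 .$$
If $Z_s(u)>0$, then also $V_s<4L_s$. Hence
$$|w|_s^2\le4\log\Lambda+8\log8\le16H+12H,$$
where we used $\log\Lambda\le4H$ and $H\ge\log4$. This proves (5). In particular, $Z_s(u)\le\Lambda$ whenever $u$ is alive at $s$.

*Step 4 (Choosing the signs).* Run $J$ trackers, with signs $\xi^j$, predictions $p^j$ and scores $Z^j$. Define
$$\Phi_s=\int\mathbf 1\{u\text{ alive at }s\}\prod_{j=1}^J\Bigl(1-\frac{Z_s^j(u)}\Lambda\Bigr)\,d\nu(u).$$
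By Step 3, every factor is nonnegative for alive $u$. We have $Z_0^j=\frac12$, $J\ge1$ and $J\ge2\Lambda\log(1/q)$. Therefore
$$\Phi_0=\Bigl(1-\frac1{2\Lambda}\Bigr)^J<q .$$

Suppose the signs before substep $s$ are fixed, and draw $\xi_s^1,\dots,\xi_s^J$ independently and uniformly. Each $Z_s^j(u)$ is an affine function of $\xi_s^j$ alone, with mean $Z_{s-1}^j(u)$. Thus
$$\mathbb E\,\Phi_s=\int\mathbf 1\{u\text{ alive at }s\}\prod_{j}\Bigl(1-\frac{Z_{s-1}^j(u)}\Lambda\Bigr)\,d\nu(u)\le\Phi_{s-1}.$$
Choose the lexicographically first sign vector that minimizes $\Phi_s$. This choice uses only $\epsilon_1,\dots,\epsilon_{t(s)-1}$. It guarantees $\Phi_{nM}<q$ on every path.

*Step 5 (Extracting the cover).* Define
$$g_t^j(\epsilon)=\frac1{aM}\sum_{s:\,t(s)=t}p_s^j .$$
By Step 4, each $g^j$ is a tree.

Let $(\epsilon,y)$ be heavy, and let $\mathcal B=\{u:\|u(\epsilon)-y\|_n\le\delta\}$. By (2) and the triangle inequality, every $u\in\mathcal B$ is alive at $nM$. If $Z_{nM}^j(u)\le0$ for all $j$ and all $u\in\mathcal B$, then $\Phi_{nM}\ge\nu(\mathcal B)\ge q$, a contradiction.

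So $Z_{nM}^j(u)>0$ for some $j$ and some $u\in\mathcal B$. Jensen's inequality and (5) give
$$\|g^j(\epsilon)-u(\epsilon)\|_n^2\le\frac{28H}{a^2nM}=56\lambda^2\delta^2 .$$
Hence $\|g^j(\epsilon)-y\|_n\le(\sqrt{56}\,\lambda+1)\delta\le9\lambda\delta$. ∎

**Remark 2 (Why the Depth Disappears).** The depth and the range $B$ affect only the number of substeps, which does not enter the final bound. The potential $\Phi$ replaces a union bound over paths.

### 4.2 Equivalence of Entropies

**Theorem 1 (Integral and Fractional Entropy).** *For every class $\mathcal F$, tree $z$ and $\delta>0$ with $N'=N'(\delta)<\infty$:*

*(i) For every $\lambda\ge1$,*
$$N(9\lambda\delta)\le2\log(4N')\,(4N')^{(1+1/\lambda)^2}.$$

*(ii) For every $\eta\in(0,1]$, with $k=\lceil162/\eta^2\rceil$,*
$$N((1+\eta)\delta)\le8^5(N')^{5k}.$$

*(iii) $\log N(2\delta)\le836\log N'$. Moreover, $N(2\delta)=1$ if $N'<3/2$.*

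*Proof.* Take $q<1/N'$ and a boundedly supported $(\delta,q)$-fractional cover $\nu$, as in Remark 1. Part (i) follows from Proposition 1 by letting $q\uparrow1/N'$.

For (ii), let $\nu_k$ be the law of the average of $k$ independent trees from $\nu$. Fix $y=f(z(\epsilon))$, let $\mathcal B$ be as in Step 5, and put $\bar y=\mathbb E_\nu[v(\epsilon)\mid\mathcal B]$. Then
$$\|\bar y-y\|_n\le\delta,\qquad \mathbb E_\nu\bigl[\|v(\epsilon)-\bar y\|_n^2\,\big|\,\mathcal B\bigr]\le\delta^2 .$$
All $k$ trees lie in $\mathcal B$ with probability at least $q^k$. Conditionally on this event, their average has mean squared distance at most $\delta^2/k$ from $\bar y$. By Markov's inequality, $(\epsilon,\bar y)$ is $(\delta\sqrt{2/k},\,q^k/2)$-heavy for $\nu_k$.

Apply Proposition 1 to $\nu_k$ with $\lambda=1$. Every such $\bar y$ is covered at radius $9\delta\sqrt{2/k}\le\eta\delta$, so every $y$ is covered at radius $(1+\eta)\delta$. With $x=8/q^k$, the number of trees is at most $2x^4\log x\le x^5$. Letting $q\uparrow1/N'$ proves (ii).

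For (iii), first suppose $N'\ge3/2$. Then $8^5\le(N')^{26}$, and (ii) with $\eta=1$ gives $N(2\delta)\le(N')^{836}$.

If $N'<3/2$, take $q\ge2/3$ and let $g_t(\epsilon)$ be the smallest median of $v_t(\epsilon)$ under $\nu$. This defines a tree. Fix $y$ and $\mathcal B$ as above, and put $b=\nu(\mathcal B)\ge2/3$. For each $t$, the inequality $|v_t-y_t|\ge|g_t-y_t|$ holds on a set of mass at least $\frac12$. It therefore holds on a subset of $\mathcal B$ of mass at least $b-\frac12$. Squaring, integrating over $\mathcal B$ and averaging over $t$ gives
$$(b-\tfrac12)\,\|g(\epsilon)-y\|_n^2\le b\,\delta^2 .$$
Since $b/(b-\frac12)\le4$, the single tree $g$ is a $2\delta$-cover. ∎

### 4.3 Separation of Covering Numbers

Theorem 1 cannot be strengthened to a linear bound at any fixed multiple of the radius.

**Theorem 2 (Unbounded Integrality Gap).** *For all $K,A\ge1$ there are a finite $\{0,1\}$-valued class $\mathcal F$, a tree $z$ and $\delta>0$ such that*
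$$N(K\delta)>A\,N'(\delta).$$

The proof uses a game on the set of words $\Omega=[m]^d$ with the Hamming distance. A player creates tokens, each carrying a word of $\Omega$. In each round, an adversary announces a labelling $c:\Omega\to\Omega$, and each token then chooses a label. Labellings can encode any partition of $\Omega$.

At the end, a token *follows* a word $x$ if it chose the label of $x$ in every round. The word $x$ is *$r$-supported* if at least $r$ words within distance $1$ of $x$, counting $x$ itself, received the same label as $x$ in every round.

**Lemma 1 (Splitting Game).** *For all integers $r\ge2$ and $k\ge0$, there are $m$ and $d$ with the following property. Against at most $4^{-k}m^d$ tokens, the adversary can produce in $2k$ rounds an $r$-supported word $x$ such that every token following $x$ is at distance at least $k$ from $x$.*

The density $4^{-k}$ does not depend on $r$. This is what makes the gap unbounded.

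*Proof.* For $k=0$, take $m=r$ and $d=1$.

Suppose $(m_0,d_0)$ works for $k$. Set $P=m_0^{d_0}$ and $d=Pd_0$. A *box* is a set $S_1\times\dots\times S_d$ with all $|S_i|=m_0$. Choose $m$ so large that every subset of $\Omega=[m]^d$ of density at least $\frac14$ contains a box (Appendix A). Consider at most $4^{-k-1}|\Omega|$ tokens.

*Step 1 (Giving every token an error).* The tokens occupy at most a quarter of $\Omega$. Greedily remove disjoint boxes from the unoccupied words until fewer than $|\Omega|/4$ of those words remain. The boxes cover at least half of $\Omega$.

The adversary announces the partition into these boxes and one leftover part. After the tokens choose, some box $Q=S_1\times\dots\times S_d$ has been chosen by at most $\frac12 4^{-k}|Q|$ tokens. From now on we consider only these tokens.

None of their words lies in $Q$. For each token, mark one coordinate $i$ at which its symbol is outside $S_i$.

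*Step 2 (Making the error permanent).* Divide the coordinates into $P$ groups of size $d_0$. Some group $I$ contains the marks of at most $|Q|/(2P)$ tokens.

The adversary now partitions $Q$ according to the symbols outside $I$. This gives $|Q|/P$ slices, each a copy of $[m_0]^{d_0}$. After the tokens choose, at most half of the slices have a token marked in $I$. Fewer than half have more than $4^{-k}P$ tokens. Select a slice $Y$ with neither property.

Every token that chose $Y$ differs from every word of $Y$ at a coordinate outside $I$.

*Step 3 (Recursion).* Restrict these tokens to the coordinates in $I$. Replace any symbol outside $S_i$ by an arbitrary symbol of $S_i$. This does not increase the distance on $I$ to any word of $Y$.

There are at most $4^{-k}P$ such tokens, so the adversary can play the strategy for $k$ inside $Y$. A token that later chooses a label not used on $Y$ follows no word of $Y$, and may be assigned arbitrary choices in this subgame.

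The result is an $r$-supported word $x\in Y$. Every token following $x$ has at least $k$ errors inside $I$ and at least one outside $I$. The total number of rounds is $2k+2$. ∎

*Proof of Theorem 2.* Put $k=\lfloor8K^2\rfloor+1$, and choose an integer $r\ge A\,4^k(2k+1)$. Let $\Omega=[m]^d$ be given by Lemma 1.

*Step 1 (The tree).* The domain $\mathcal Z$ contains three kinds of points:

- a blank symbol $*$;
- the pairs $(i,\alpha)\in[d]\times[m]$;
- the tuples $(c_1,\dots,c_l,\ell)$, where $1\le l\le2k$, each $c_i$ is a labelling and $\ell\in\Omega$.

The tree first lists all pairs $(i,\alpha)$. It then has $2k$ rounds. Round $l$ begins with a fixed number of blanks, whose signs determine $c_l$ through a fixed surjection onto the labellings. The round continues by listing $(c_1,\dots,c_l,\ell)$ exactly $k$ times for each $\ell\in\Omega$. Signs at nonblank steps are ignored.

Let $n$ be the depth of this tree and put $\delta=\sqrt{2/n}$.

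*Step 2 (The class).* For $x\in\Omega$ and $0\le j\le2k$, define
$$g_{x,j}(*)=0,\qquad g_{x,j}(i,\alpha)=\mathbf 1\{x_i=\alpha\},$$
$$g_{x,j}(c_1,\dots,c_l,\ell)=\mathbf 1\{l\le j,\ c_l(x)=\ell\}.$$
Take a sequence $c=(c_1,\dots,c_{2k})$ and a word $x$ that is $r$-supported under $c$. Let $f_{c,x}$ equal $g_{x,2k}$, except that it vanishes on tuples whose labellings are not a prefix of $c$. The class $\mathcal F$ consists of all these functions.

*Step 3 (A small fractional cover).* Fix $f_{c,x}$ and a path. Let $j$ be the length of the longest common prefix of $c$ and the labellings on that path. Along the path, $f_{c,x}$ agrees with $g_{x,j}$.

Let $x'$ be one of the words that make $x$ $r$-supported. Then $g_{x',j}$ differs from $g_{x,j}$ at no more than two steps of the path, both in the initial list. The uniform measure on the pairs $(x',j)\in\Omega\times\{0,\dots,2k\}$ therefore gives
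$$N'(\delta)\le(2k+1)|\Omega|/r. \tag{6}$$

*Step 4 (No small ordinary cover).* Take a $K\delta$-cover and round each of its values to the nearest element of $\{0,1\}$. A tree within $K\delta$ of a binary trajectory disagrees with it, after rounding, at no more than $4nK^2\delta^2=8K^2<k$ steps.

Fix all ignored signs to $+1$, and fix one encoding of each labelling. Each rounded tree then defines a token as follows.

- Its word has symbol $\alpha$ at coordinate $i$ if its values on the pairs $(i,\cdot)$ form the indicator of $\alpha$. Otherwise the symbol is $1$.
- In round $l$, each label $\ell$ has a pattern: ones at the $k$ steps that list $\ell$, and zeros at the other nonblank steps of the round. The token chooses a label whose pattern is nearest to its values.

The choice in round $l$ depends only on $c_1,\dots,c_l$, so this is a legal strategy. Distinct patterns differ at $2k$ steps. Consequently, a tree that covers $f_{c,x}$ on the path encoding $c$ gives a token that follows $x$ and is at distance less than $k$ from $x$.

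Such a token exists for every $c$ and every $r$-supported $x$. By Lemma 1, the cover has more than $4^{-k}|\Omega|$ trees. Combining this with (6),
$$N(K\delta)>\frac{r}{4^k(2k+1)}\,N'(\delta)\ge A\,N'(\delta).\qquad∎$$

### 4.4 Minimax Risk of Tracking a Noisy Trajectory

Let $\mathcal F$ be $[0,1]$-valued and let $\sigma\ge1$. An unknown function $f$ and path $\epsilon$ generate the observations
$$X_t=f(z_t(\epsilon))+\sigma W_t,$$
where the $W_t$ are independent standard Gaussians. A forecaster outputs $\hat y_t$ after seeing $\epsilon_1,\dots,\epsilon_{t-1}$ and $X_1,\dots,X_{t-1}$. Define
$$\mathcal R^*=\inf_{\hat y}\sup_{f,\epsilon}\mathbb E\|\hat y-f(z(\epsilon))\|_n^2,\qquad \Psi=\inf_{\delta>0}\Bigl\{\delta^2+\frac{\sigma^2\log N(\delta)}n\Bigr\}.$$

**Theorem 3 (Entropy Determines the Risk).** *For every such class and every tree,*
$$\Psi/4000\le\mathcal R^*\le16\,\Psi .$$

*Proof.* The upper bound is proved in Appendix B. For the lower bound, take $\rho>\mathcal R^*$ and a forecaster whose risk is at most $\rho$ for all $(f,\epsilon)$. By convexity we may take it to be deterministic.

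*Step 1 (A fractional cover from the forecaster).* Feed the forecaster its own artificial observations $X_t=\hat y_t+\sigma W_t$, using the same $W_t$ at all nodes of depth $t$. Its forecasts form a random tree. Let $\nu$ be the law of this tree.

Fix $(f,\epsilon)$. Let $\mathbb P$ and $\mathbb Q$ be the laws of the artificial and true observations along $\epsilon$. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac{n}{2\sigma^2}\,\mathbb E_{\mathbb Q}\|\hat y-f(z(\epsilon))\|_n^2\le\kappa,\qquad\kappa=\frac{n\rho}{2\sigma^2}.$$
Put $\delta=\sqrt{10\rho}$ and $E=\{\|\hat y-f(z(\epsilon))\|_n\le\delta\}$. Markov's inequality gives $\mathbb Q(E)\ge0.9$. Also, $\mathbb P(E)$ is exactly the $\nu$-mass appearing in Definition 2.

*Step 2 (Rounding).* If $\kappa\le0.1$, Pinsker's inequality gives $\mathbb P(E)\ge0.9-\sqrt{0.05}>2/3$. Then $N'(\delta)<3/2$, and so $N(2\delta)=1$.

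If $\kappa>0.1$, data processing gives $\kappa\ge0.9\log(1/\mathbb P(E))-\log2$. Hence $\log N'(\delta)\le9\kappa$.

In both cases, Theorem 1(iii) gives $\log N(2\delta)\le836\cdot9\kappa$. Therefore $\Psi\le40\rho+3762\rho\le4000\rho$. Let $\rho\downarrow\mathcal R^*$. ∎

## 5 Numerical Illustration

Table 1 evaluates the bounds of Theorem 1. The entries are substitutions into the proved inequalities, and no experiments are involved.

The first row is the elementary benchmark. On each path, a maximal family of disjoint heavy balls has at most $1/q$ members. A union bound shows that some set of $\lfloor q^{-1}\log(2^n/q)\rfloor+1$ samples from $\nu$ hits all these balls. Such a set is a $3\delta$-cover.

**Table 1.** Upper bounds on the ordinary covering number, with $N'=N'(\delta)$.

| Method | Radius | Size bound | Depends on depth |
|---|---|---|---|
| Independent sampling | $3\delta$ | $N'\log(2^nN')+1$ | Yes |
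| Theorem 1(iii) | $2\delta$ | $(N')^{836}$ | No |
| Theorem 1(i), $\lambda=1$ | $9\delta$ | $2(4N')^{4}\log(4N')$ | No |
| Theorem 1(i), $\lambda=10$ | $90\delta$ | $2(4N')^{1.21}\log(4N')$ | No |
| Theorem 1(i), $\lambda=\log(4N')$ | $9\delta\log(4N')$ | $122\,N'\log(4N')$ | No |

## 6 Discussion

### 6.1 Practical Guidelines

*Guideline 1 (Use either entropy for chaining).* Theorem 1(iii) gives
$$\int_{2\alpha}^\infty\sqrt{\log N(\delta)}\,d\delta\le58\int_\alpha^\infty\sqrt{\log N'(\delta)}\,d\delta .$$
The entropy-integral bounds of [2] and [5] therefore agree up to universal constants on every tree.

*Guideline 2 (Use priors in place of packings).* For finite $\mathcal F$, the minimax theorem gives
$$\frac1{N'(\delta)}=\min_\pi\max_v\ \pi\{(f,\epsilon):\|v(\epsilon)-f(z(\epsilon))\|_n\le\delta\}.$$
By Theorem 1, there is thus a prior $\pi$ on functions and paths under which every tree is $\delta$-accurate with probability at most $N(2\delta)^{-1/836}$. This is a sequential packing–covering duality at the level of entropies.

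### 6.2 Limitations and Extensions

*Size of the gap.* We have not determined how fast $N(K\delta)/N'(\delta)$ can grow for fixed $K$. The sets in Lemma 1 have tower-type size, so the lower bound grows only like an iterated logarithm of $N'$. For large $K$, the upper bound is a small power of $N'$. The numerical constants have not been optimized.

*Worst-case trees.* Theorem 1 remains true after taking suprema over trees. Theorem 2, like (1), concerns a single tree and does not separate the two suprema.

*Other norms and computation.* The rounding uses the Euclidean structure of the time-averaged squared error. It also requires integration against $\nu$ and a search over sign vectors, so we make no claim of efficiency.

## 7 Conclusion

The question of Block, Dagan and Rakhlin has a two-part answer. Ordinary and fractional sequential entropies are equivalent on every tree, up to a universal factor and a doubling of the radius. The classical linear inequality between the covering numbers fails, even for binary classes and with arbitrary constants. The equivalence of entropies is enough to characterize the minimax risk of tracking a bounded trajectory in Gaussian noise.

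## Appendix A. Boxes in Dense Sets

We give the standard proof of the form of [14] used in Lemma 1. Let $U\subseteq[m]^d$ have density at least $\frac14$, and suppose $m>d\,m_0^2\,4^{m_0^d}$.

Draw $m_0$ independent uniform symbols for each of the first $i$ coordinates, and one for each remaining coordinate. Let $\theta_i$ be the probability that every word formed from these symbols lies in $U$. Then $\theta_0\ge\frac14$.

Given the symbols of the other coordinates, the $m_0$ symbols of coordinate $i$ define independent events of equal probability. Jensen's inequality gives $\theta_i\ge\theta_{i-1}^{m_0}$, and so $\theta_d\ge4^{-m_0^d}$.

The probability that some coordinate repeats a symbol is at most $d\,m_0^2/m<\theta_d$. Some outcome therefore has no repetition and gives a box inside $U$.

## Appendix B. Upper Bound in Theorem 3

Take a $\delta$-cover $\mathcal V$ of size $N(\delta)$ and clip it to $[0,1]$. Predict $\hat y_t=\sum_v\pi_t(v)v_t$, where
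$$\pi_t(v)\propto\exp\Bigl(-\frac1{4\sigma^2}\sum_{s<t}(X_s-v_s)^2\Bigr).$$
Write $y=f(z(\epsilon))$ and $\Delta_s(v)=v_s-y_s$, and define
$$U_t=\frac1{|\mathcal V|}\sum_{v}\exp\Bigl(-\frac1{4\sigma^2}\sum_{s\le t}\bigl(\Delta_s(v)^2-2\sigma W_s\Delta_s(v)\bigr)\Bigr).$$
We use the Gaussian moment generating function, the bound $e^{-x}\le1-x/2$ on $[0,1]$, and Jensen's inequality. They give
$$\mathbb E\Bigl[\frac{U_t}{U_{t-1}}\Bigm|X_1,\dots,X_{t-1}\Bigr]=\sum_v\pi_t(v)e^{-\Delta_t(v)^2/(8\sigma^2)}\le1-\frac{(\hat y_t-y_t)^2}{16\sigma^2}.$$
Since $\log x\le x-1$, summing over $t$ gives
$$\mathbb E\log U_n\le-\frac n{16\sigma^2}\,\mathbb E\|\hat y-y\|_n^2 .$$
Keeping only a tree that covers $y$ gives $\mathbb E\log U_n\ge-\log N(\delta)-n\delta^2/(4\sigma^2)$. Hence
$$\mathbb E\|\hat y-y\|_n^2\le4\delta^2+\frac{16\sigma^2\log N(\delta)}n .$$
Taking the infimum over $\delta$ proves $\mathcal R^*\le16\Psi$.

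## References

[1] H. H. Le and K.-A. Nguyen, "Generalization bounds and sample complexity for remaining useful life prediction from complete degradation trajectories," arXiv preprint, July 2026.

[2] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, vol. 161, 2015.

[3] A. Rakhlin and K. Sridharan, "Online nonparametric regression," in *Proc. COLT*, 2014. arXiv:1402.2594.

[4] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," in *Proc. STOC*, 2021. arXiv:2101.09054.

[5] A. Block, Y. Dagan, and A. Rakhlin, "Majorizing measures, sequential complexities, and online learning," in *Proc. COLT*, 2021. arXiv:2102.01729.

[6] S. Shao and D. Tao, "A sharp dynamic Haussler lemma," arXiv:2610.29898, 2026.

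[7] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[8] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[9] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *Proc. FOCS*, 2022.

[10] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[11] P. Erdős and J. L. Selfridge, "On a combinatorial game," *J. Combin. Theory Ser. A*, vol. 14, 1973.

[12] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. System Sci.*, vol. 37, 1988.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

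[15] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.
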